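# The backbone of partial vertex covers of finite-connectivity random graphs: absence of self-averaging and exact limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial vertex covers of fixed cardinality $xN$ are studied on random graphs $G_{N,cN}$ below the covering threshold $x_c(c)$. We ask whether the relative size of their backbone has a deterministic limit $b(x)$, and show that in general it does not. For every $c>0$, the minimal number of uncovered edges per vertex converges to a function which is differentiable on $(0,x_c)$. Its slope $-t(x)$ takes all values in $(-\infty,-1]$. Whenever $t(x)$ is not an integer, the backbone size is not self-averaging. Its limit laws have no atom heavier than $1/q$ if $t(x)=p/q$ in lowest terms, and no atom at all if $t(x)$ is irrational.

For $c<e/2$ the replica symmetric ground state energy is proved to be exact throughout the uncoverable phase, and the limit law of the backbone is determined. It is the law of the fraction of vertices whose effective field exceeds a uniformly distributed random level in absolute value. The same law holds for every $c$ if $x$ is small enough.

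## 1 Introduction

A random graph with $N$ vertices and $cN$ edges has a vertex cover (VC) of size $xN$ only if $x$ reaches a threshold $x_c(c)$. Below the threshold one can still ask for the sets of $X\simeq xN$ vertices which leave the fewest edges uncovered. Hartmann and Weigt [1] enumerated these optimal partial covers. They measured the number $E(X)$ of uncovered edges and the size $B(X)$ of the *backbone*, which consists of the vertices having the same state in all optima. For $c=1$ they found a large relative backbone size $b(x)$, almost independent of $N$. Their analytical result for the backbone concerns the threshold itself.

Here we ask whether the function $b(x)$ exists below the threshold. Our first result holds for all connectivities.

**Theorem 1.** *Let $c>0$, $0<x<x_c(c)$ and $X/N\to x$.*

*(a) $E(X)/N$ converges in probability to $e_{GS}(x)$, where $e_{GS}$ is convex and continuously differentiable on $(0,x_c)$. The function $t(x)=-e_{GS}'(x)$ takes every value in $[1,\infty)$, and every rational one on an interval of positive length. It equals $1$ on an interval ending at $x_c$.*

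*(b) Let $q$ be the denominator of $t(x)$ in lowest terms, with $q=\infty$ if $t(x)$ is irrational. No subsequential limit law of $B(X)/N$ has an atom of mass larger than $1/q$. In particular, $B(X)/N$ has no deterministic limit unless $t(x)$ is an integer.*

For the second result, write $[h]_0^1=\min(1,\max(0,h))$ and consider the distributional equation

$$
Y\overset{d}{=}[\,t-S\,]_0^1,\qquad S=\sum_{i=1}^{D}Y_i . \tag{1}
$$

Here $D$ is Poisson with mean $2c$, and the $Y_i$ are independent copies of $Y$, independent of $D$.

**Theorem 2.** *Let $0<c<e/2$. Equation (1) has a unique solution for each $t\ge1$. For $0<x<x_c(c)$,*

$$
e_{GS}(x)=\max_{t\ge1}\Big\{\mathbb E\min(t,S)-c\,\mathbb E\min(Y_1,Y_2)-tx\Big\}, \tag{2}
$$

*and $t(x)$ is the only maximizer. If $X/N\to x$ and $t=t(x)$, then*

$$
\frac{B(X)}{N}\ \xrightarrow{\ d\ }\ \beta_t(U),\qquad \beta_t(u)=\mathbb P\big(|t-S|>u\big), \tag{3}
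$$

*with $U$ uniform on $[0,1]$. For arbitrary $c>0$, uniqueness in (1) at $t=t(x)$ and the convergence (3) hold whenever $2c\,\mathbb P(D>t(x)-2)<1$, and hence for all sufficiently small $x$.*

The effect is large. For $c=1$ and $t(x)=3/2$, the backbone contains about $88\%$ of the vertices in half of the samples and about $52\%$ in the other half.

The reason is arithmetical. One cover mark is worth $t$ edges, but $E(X)$ is an integer. The optimum at a given size therefore lies above the local supporting line of $E$ by a *slack* between $0$ and $1$. Every local rearrangement which costs less than the slack can be carried out for free, because a small tree elsewhere in the graph restores the cardinality. When $X$ grows by one, the slack advances by $t$ modulo $1$, and a finite fraction of all vertices freezes or melts. No frustration is needed, and the effect is already present below the percolation threshold.

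The paper is organized as follows. Section 2 introduces the model and reviews earlier results. In Section 3 we construct the small trees and prove Theorem 1(a). Section 4 contains the main part of the argument and the proof of Theorem 1(b). The exact solution is derived in Section 5, and the last section gives conclusions and an outlook. Three calculations are placed in appendices.

## 2 The model

### 2.1 Partial covers and their backbone

A *configuration* is a set $C$ of vertices, which are called covered. Its energy $H(C)$ is the number of edges with no endpoint in $C$. We set

$$
E(X)=\min_{|C|=X}H(C)
$$

and call the minimizers *optimal* configurations of size $X$. The backbone $\mathcal B(X)$ is the set of vertices lying in all of them or in none of them, and $B(X)=|\mathcal B(X)|$.

Let $X_c$ be the size of a minimum VC. An uncovered edge can always be covered by one more vertex, so

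$$
E(X+1)\le E(X)-1\qquad\text{for }X<X_c . \tag{4}
$$

### 2.2 Random graphs

The graph $G=G_{N,cN}$ is uniform among simple graphs with $N$ vertices and $\lfloor cN\rfloor$ edges. We write "whp" for "with probability tending to one", and use three standard facts [4, 5].

* The maximal degree is $O(\log N)$ whp.
* For every fixed tree, the number of components isomorphic to it, divided by $N$, converges in probability to a positive constant.
* For every $r$, the empirical distribution of the balls of radius $r$ converges in probability to that of the Galton–Watson tree with Poisson$(2c)$ offspring.

### 2.3 Previously known results

Let $W=W(2c)$ be defined by $We^W=2c$. The replica calculation of [1, 2] gives, for $c\le e/2$,

$$
x_c=1-\frac{2W+W^2}{4c},\qquad b_c=1-\frac{W^2}{2c} \tag{5}
$$

for the threshold and for the backbone of the minimum VCs. The value of $x_c$ also follows from the leaf-removal analysis of Karp and Sipser [6], see [7]. Gamarnik, Nowicki and Swirszcz [8] showed for weighted independent sets how uniqueness in a distributional recursion leads to exact results.

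The closest work on the uncoverable side is by Dote and Hukushima [3]. They drop the cardinality constraint and penalize each uncovered edge by $\gamma$, which is $1/t$ in our notation. Using the replica and cavity methods they obtain equation (1), solve it for integer $t$, and predict a devil's staircase for the cover ratio. The plateaus in Theorem 1(a) confirm that the staircase has a step at every rational value. In their ensemble the backbone is identified with the vertices of non-zero field, whose fraction is $\beta_t(0)$. By Theorem 2, this describes the backbone at fixed cardinality only for integer $t$.

We know of no earlier analytical treatment of the backbone at fixed $X\simeq xN$ with $x<x_c$.

## 3 The ground state energy

### 3.1 The price of a cover mark

The following lemma is proved in Appendix A by the interpolation method of Bayati, Gamarnik and Tetali [9].

**Lemma 1.** *There is a convex, non-increasing function $e_{GS}$ on $(0,1)$ such that $E(X)/N\to e_{GS}(x)$ in probability whenever $X/N\to x$.*

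Let $x_c=\inf\{x:e_{GS}(x)=0\}$. Isolated edges and isolated vertices show that $0<x_c<1$, and (4) gives $X_c/N\to x_c$ in probability. For $t\geq 1$ we define

$$
L(C)=t|C|+H(C),\qquad L_X=tX+E(X),\qquad \Phi=\min_C L(C).
$$

A *ground state* is a minimizer of $L$ without any constraint on the size. Since $E$ is monotone, Lemma 1 applied on a fine finite grid gives, in probability,

$$
\Phi/N\ \to\ \varphi(t):=\inf_{0<x'<1}\{tx'+e_{GS}(x')\}. \tag{6}
$$

From now on we fix $x\in(0,x_c)$, a sequence $X$ with $X/N\to x$, and a number $t$ such that $-t$ is a subgradient of $e_{GS}$ at $x$. By (4) we have $t\ge1$. The infimum in (6) is attained at $x$, so for every fixed $k$,

$$
L_{X+k}=\Phi+o(N)\quad\text{in probability.} \tag{7}
$$

Rational values $t=p/q$ are always written in lowest terms.

### 3.2 Effective fields on trees

Consider a finite rooted tree. The *field* $h_u$ of a vertex $u$ is the minimum of $L$ on the subtree of $u$ with $u$ covered, minus the same minimum with $u$ uncovered. Minimizing over each child separately gives

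$$
h_u=t-\sum_{u'\text{ child of }u}Y_{u'},\qquad Y_u=[h_u]_0^1 . \tag{8}
$$

Ground states are read off from the root downwards. If $u$ is the root or its parent is covered, then $u$ is uncovered for $h_u>0$ and covered for $h_u<0$. If the parent is uncovered, the same rule applies to $h_u-1$. In case of equality both choices are possible.

**Lemma 2.** *(a) Let $k\ne0$ be an integer, and assume $t>1$ if $k>0$. Let $\gamma_k\in(0,1]$ satisfy $\gamma_k\equiv kt \pmod 1$. There is a rooted tree $T_k$ with a unique ground state, from which one can pass to another configuration by changing the size by $k$ and $L$ by $\gamma_k$. For $k>0$ its root has field $\gamma_k$.*

*(b) If $t=p/q$, there is a tree $T_0$ whose ground states have exactly two sizes, and these differ by $q$.*

*Proof.* Put $n=|k|$, and let $I=(0,1]$ for $k>0$ and $I=[0,1)$ for $k<0$. Choose $y_i\in I$ with $y_i\equiv it\pmod1$. Then $\ell=t-y_1$ is an integer with $\ell\ge1$.

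Take a path $v_1,w_1,v_2,\dots,w_{n-1},v_n$, rooted at $v_n$, and give each $w_i$ a further child $z_i$. Now attach

* $\ell$ leaves to $v_1$ and to each $z_i$,
* $\ell-1$ leaves to each $w_i$,
* $\ell-1+(y_1+y_i-y_{i+1})$ leaves to $v_{i+1}$. The bracket equals $0$ or $1$.

The attached leaves have field $t\geq1$. By (8), the fields of $z_i$, $w_i$ and $v_i$ are $y_1$, $1-y_i$ and $y_i$, respectively. If $k<0$, we attach one more leaf to the root, which lowers its field to $y_n-1$.

Let $C_1$ consist of the $w_i$, and let $C_2$ consist of the $v_i$ and the $z_i$. Then $|C_2|-|C_1|=n$. By the rule above, $C_1$ is a best configuration with the root uncovered and $C_2$ is a best one with the root covered. Hence $L(C_2)-L(C_1)$ equals the root field.

For $k>0$ we have $y_i>0$ and $t>1$. All choices leading to $C_1$ are then strict, so $C_1$ is the unique ground state. Passing to $C_2$ costs $y_n=\gamma_k$.

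For $k<0$ we have $y_i<1$, and the $w_i$ carry leaves only if $t\ge2$. All choices leading to $C_2$ are then strict. Passing from $C_2$ to $C_1$ costs $1-y_n=\gamma_k$.

For (b), use $I=[0,1)$ and $n=q$, and omit the extra leaf. The root field is $y_q=0$, and $0<y_i<1$ for $i<q$. If $t>1$, the ground states are exactly $C_1$ and $C_2$. If $t=1$, the tree is a single edge, whose ground states have sizes $0$ and $1$. ∎

### 3.3 Small trees as a reservoir

Fix an integer $M$. A configuration is called *near* if it differs in at most $M$ vertices from an optimal configuration of some size in $[X-M,X+M]$.

**Lemma 3.** *The following holds whp.*

*(a) For every near $C$, every vertex $v$ and every $X'\in[X-M,X+M]$, there is a configuration $C'$ of size $X'$ which agrees with $C$ at $v$ and satisfies $L(C')\le L(C)+1$.*

*(b) If $t=p/q$, there is a constant $\delta>0$ such that every near $C$ is of at least one of two kinds. It is* expandable *if it induces a ground state of the smaller size on at least $\delta N$ components isomorphic to $T_0$. It is* shrinkable *if the same holds for the larger size.*

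*Proof.* By (7) and the degree bound, $L(C)\le\Phi+o(N)$ uniformly over near $C$. Fix a tree. Each copy of it on which $C$ is not a ground state contributes at least a positive constant to $L(C)-\Phi$. Hence

$$
C\text{ induces a ground state on all but }o(N)\text{ components isomorphic to any fixed tree.} \tag{9}
$$

This proves (b).

For (a) put $k=X'-|C|$, so that $|k|\le3M$. We may assume $k\neq0$. Choose a copy of $T_k$ which is in its ground state and does not contain $v$, and apply Lemma 2(a).

Only the case $t=1$, $k>0$ remains. Since $x<x_c$, the configuration $C$ leaves order $N$ edges uncovered. We can therefore cover, $k$ times in succession, an endpoint other than $v$ of an uncovered edge. None of these steps increases $L$. ∎

Two consequences will be used throughout. Applying (a) to optimal configurations gives

$$
|L_{X'}-L_{X''}|\le1\qquad\text{for all }X',X''\in[X-M,X+M]. \tag{10}
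$$

For irrational $t$ this says that the decrements of $E$ locally form a Sturmian sequence in the sense of Morse and Hedlund [10].

The second consequence is where the integrality of the energy enters.

**Rounding rule.** *If $C$ is near, $|X'-X|\le M$ and $L(C)<L_{X'}$, then for every vertex $v$ some optimal configuration of size $X'$ agrees with $C$ at $v$.*

Indeed, for the configuration $C'$ of Lemma 3(a), the number $H(C')-E(X')=L(C')-L_{X'}$ is a non-negative integer smaller than $1$.

### 3.4 The slope

We now finish the proof of Theorem 1(a). By (10), for every fixed $k$ we have $|E(X)-E(X+k)-kt|\le1$ whp. Two subgradients $-t$ and $-t'$ at $x$ would thus satisfy $k|t-t'|\le2$ for all $k$. So the convex function $e_{GS}$ is differentiable on $(0,x_c)$, and $t(x)$ is continuous and non-increasing.

If $t(x)<n$, the only ground state of a star with $n$ leaves is its centre. By (9), $x$ is then at least the density of these stars. Hence $t(x)\to\infty$ as $x\to0$.

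If $t(x)>1$, the only ground state of an isolated edge is empty. By (9), $e_{GS}(x)$ is then at least the density of isolated edges. Since $e_{GS}(x_c)=0$, we get $t(x)=1$ on an interval ending at $x_c$. By continuity, $t(x)$ takes every value in $[1,\infty)$.

Finally let $t(x)=p/q$. By Lemma 3(b), whp the size of an optimal configuration can be changed by $q\lfloor\delta N\rfloor$ in at least one direction without changing $L$. Taking $\delta$ small, one of the points $x\pm q\delta$ therefore attains the infimum in (6) as well. By convexity, $e_{GS}$ is linear between this point and $x$. ∎

## 4 The backbone at arbitrary connectivity

### 4.1 The slack

Fix integers $r\geq1$ and $K$. A vertex $v$ is *tame* if the vertices within distance $r$ of it induce a tree with at most $K$ vertices. Those at distance less than $r$ form the *interior* of this ball.

Fix the states of all vertices outside the interior. The best value of $L$ with $v$ covered, minus the best value with $v$ uncovered, is then given by (8). Here a vertex at distance $r$ has $Y=1$ if it is uncovered and $Y=0$ if it is covered. Let $h_r^-(v)\le h_r^+(v)$ be the extreme values of this field over all boundary states. For $t=p/q$, both are multiples of $1/q$.

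We say that a size $X'$ *has slack* $\theta$ if every tame vertex $v$ satisfies

$$
\begin{aligned}
v\in\mathcal B(X')&\quad\text{if } h_r^-(v)>\theta\ \text{ or }\ h_r^+(v)<-\theta,\\
v\notin\mathcal B(X')&\quad\text{if } -\theta<h_r^-(v)\le h_r^+(v)<\theta .
\end{aligned} \tag{11}
$$

**Proposition 4.** *There is a constant $R_0=R_0(t,K)$ such that for every fixed $R$ the following holds whp. After discarding at most $R_0$ of the sizes $X+1,\dots,X+R$, the others form at most $R_0$ blocks of consecutive integers. Each remaining size $X'$ has a slack $\theta(X')$, and $\theta(X')-L_{X'}$ is constant on each block. Moreover:*

* *If $t$ is irrational, nothing is discarded, there is one block, and $0\le\theta\le1$.*
* *If $t=p/q$, then on each block $\theta$ runs with period $q$ through the values $(j+\frac12)/q$, $0\le j<q$, in some order.*

*Proof.* We use Lemma 3 with $M=R+K$. Let $v$ be tame, and let $\mu\leq L_{X'}$. We begin with two observations.

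*Freezing.* Suppose that $L_{X''}\ge\mu$ whenever $|X''-X'|\le K$, and that $h_r^-(v)>L_{X'}-\mu$. If an optimal configuration of size $X'$ covered $v$, we could uncover $v$ and re-optimize the interior. This would give a configuration with $L<\mu$ and size within $K$ of $X'$, which is impossible. So $v\in\mathcal B(X')$. The case $h_r^+(v)<-(L_{X'}-\mu)$ is symmetric.

*Melting.* Let $C^*$ be an optimal configuration of a size in $[X-M,X+M]$, with $L(C^*)=\mu$. For each of the two states $\sigma$ of $v$, let $C_\sigma$ be a best configuration which gives $v$ the state $\sigma$ and agrees with $C^*$ outside the interior. Then $C_\sigma$ is near, its size is within $K$ of $|C^*|$, and

$$
L(C_\sigma)\le\mu+\max\big(|h_r^-(v)|,|h_r^+(v)|\big). \tag{12}
$$

If $L(C_\sigma)<L_{X'}$, the rounding rule gives an optimal configuration of size $X'$ in which $v$ has state $\sigma$.

**Irrational $t$.** Let $\mu$ be the minimum of $L_{X''}$ over $X-K\le X''\le X+R+K$, and put $\theta(X')=L_{X'}-\mu$. By (10) this lies in $[0,1]$. The two observations give (11).

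**Rational $t=p/q$.** Along a residue class modulo $q$, the values $L_{X'}$ differ by integers. By (10) they take at most two values, a low one and a high one.

By Lemma 3(b), each size $X'$ satisfies $L_{X'+jq}\le L_{X'}$ either for all $j\ge0$ or for all $j\le0$ within the window. So a low value never lies between two high ones, and the value changes at most twice along each class. Cutting the window at no more than $2q$ places, we obtain intervals on which $L_{X'}$ is $q$-periodic. We discard those with fewer than $q$ elements.

Let $J$ be one of the other intervals, and let $\mu$ be the minimum of $L_{X'}$ on $J$. We have $L_{X'+1}-L_{X'}\equiv p/q\pmod1$. Together with (10), this shows that the values in one period are exactly $\mu+j/q$ with $0\le j<q$. Put

$$
\theta(X')=L_{X'}-\mu+\frac1{2q}.
$$

We discard the sizes within $K$ of the ends of $J$. The freezing observation then gives the first line of (11).

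For the second line, note that the sizes in $J$ attaining $\mu$ form a progression with difference $q$. Let $X^*$ be the first of them which has an expandable optimal configuration, or the last of them if there is no such size. We discard the sizes within $K+q$ of $X^*$. For a remaining size $X'$ we choose $C^*$ as follows.

* If $X'>X^*$, then $X^*$ is not the last term of the progression. We take for $C^*$ an expandable optimal configuration of size $X^*$.
* If $X'<X^*$, then $X^*-q\in J$. We take for $C^*$ any optimal configuration of size $X^*-q$. It is not expandable, so it is shrinkable.

Suppose that $|h_r^\pm(v)|<\theta(X')$. The fields are multiples of $1/q$, so (12) gives $L(C_\sigma)\le L_{X'}$ for both states $\sigma$. If the inequality is strict, the rounding rule applies.

If equality holds, then $t(X'-|C_\sigma|)$ is an integer, so $q$ divides $X'-|C_\sigma|$. This difference is positive in the first case above and negative in the second. We can therefore reach the size $X'$ by switching the ground states of boundedly many copies of $T_0$ which do not meet the ball. This changes neither $L$ nor the state of $v$.

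Thus both states of $v$ occur in optimal configurations of size $X'$. The numbers of blocks and of discarded sizes are bounded in terms of $q$ and $K$ only. ∎

### 4.2 Shifting the cardinality

Proposition 4 describes a window of sizes in one graph. The next lemma turns this into a statement about one size in a random graph.

**Lemma 5.** *The total variation distance between the laws of $B(X)$ and $B(X+1)$ tends to zero.*

*Proof.* Fix an integer $n>t+1$. Let $P$ be the star with $2n+1$ leaves. Let $P'$ be the tree with two adjacent centres carrying $n$ leaves each. Both have $2n+2$ vertices.

We claim that whp every optimal configuration of size $X$ or $X+1$ covers exactly the centres on all components of these two types. If a centre is uncovered, each of its leaves contributes at least $1$ to $L$. Covering the centre and uncovering its leaves then lowers $L$ by at least $n-t>1$, which contradicts (10). If the centres are covered, the mark on a covered leaf can be moved to an uncovered edge, which lowers $H$. This proves the claim.

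Construct $G'$ from $G$ by replacing a uniformly chosen component of type $P$, if there is one, by a uniformly labelled copy of $P'$ on the same vertex set.

Condition on the vertex sets of the $\nu$ components of type $P$ or $P'$, and on all other components. All labelled trees on a given vertex set are equally likely. So the $\nu$ types are independent, and each is $P'$ with a fixed probability in $(0,1)$. The replacement shifts a binomial variable by one, which changes its law by $O(\nu^{-1/2})$ in total variation. Since $\nu\to\infty$ in probability, the distance between the laws of $G$ and $G'$ tends to zero.

In particular, the claim holds whp for both graphs. Outside the modified component, the optimal configurations of size $X$ in $G$ and of size $X+1$ in $G'$ are then the same. They are the optimal configurations of size $X-1$ of the common remainder. The modified component belongs to the backbone in both graphs. Hence $B_G(X)=B_{G'}(X+1)$ whp. ∎

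The lemma applies to each of the sequences $X+k$. For fixed $R$ and any bounded function $f$ we obtain

$$
\mathbb E f\Big(\frac{B(X)}N\Big)=\mathbb E\,\frac1R\sum_{k=1}^Rf\Big(\frac{B(X+k)}N\Big)+o(1). \tag{13}
$$

### 4.3 Absence of self-averaging

We prove Theorem 1(b). There is nothing to show for $q=1$, so let $t$ be non-integer.

Let $X'$ and $X''$ lie in one block of Proposition 4, with $\theta(X')<\theta(X'')$. Then $L_{X'}<L_{X''}$. Applying the rounding rule to the optimal configurations of size $X'$ gives

$$
\mathcal B(X'')\subseteq\mathcal B(X').
$$

Take a finite set of positive integers $k$. Choose $r$ and $K$ so large that, in every component isomorphic to one of these $T_k$, the root is tame and the whole component lies in the interior. These roots have $h_r^\pm=\gamma_k$. Whp there are at least $\delta N$ of them for each $k$, with a constant $\delta>0$. By (11),

$$
B(X')-B(X'')\ge\delta N\qquad\text{if }\ \theta(X')<\gamma_k<\theta(X'')\text{ for one of the chosen }k. \tag{14}
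$$

Fix a number $b$, and call a size $X'$ *close* if $|B(X')/N-b|<\delta/2$.

For $t=p/q$, choose $k=1,\dots,q-1$. The $\gamma_k$ are then the numbers $j/q$ with $0<j<q$, and they separate any two values of the slack. By (14), at most one of any $q$ consecutive sizes in a block is close. So at most $R/q+2R_0$ sizes in the window are close. Using (13) and then letting $R\to\infty$, we find

$$
\limsup_{N\to\infty}\ \mathbb P\big(|B(X)/N-b|<\delta/2\big)\le1/q .
$$

For irrational $t$ and a given $\eta>0$, choose the $k$ so that every open subinterval of $[0,1]$ of length $\eta$ contains some $\gamma_k$. By (14), the slacks of all close sizes lie in an interval of length $\eta$. The slack advances by $t$ modulo $1$, so it becomes equidistributed as $R\to\infty$, uniformly in its starting value. The above bound therefore holds with $\eta$ in place of $1/q$.

Since $b$ and $\eta$ were arbitrary, the portmanteau theorem gives the bound on the atoms. ∎

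## 5 The exact solution

### 5.1 Independence of the boundary

Let $h_r^\pm$ now denote the extreme fields at the root of the Poisson$(2c)$ Galton–Watson tree. The recursion (8) reverses order. Hence the extremes are attained for constant boundary values, and the intervals $[h_r^-,h_r^+]$ are nested.

**Lemma 6.** *If $c<e/2$, then $\mathbb E(h_r^+-h_r^-)\to0$ as $r\to\infty$, uniformly in $t\ge1$. For arbitrary $c$, the same convergence holds at every $t\geq1$ with $2c\,\mathbb P(D>t-2)<1$.*

The proof is given in Appendix B. In both cases the intervals shrink to a point $h$. Then $Y=[h]_0^1$ solves (1), and $h$ has the law of $t-S$. Any solution of (1) can be used as a random boundary condition, so this solution is the only one.

Under the same assumptions, Appendix C shows that

$$
\varphi(t)=\mathbb E\min(t,S)-c\,\mathbb E\min(Y_1,Y_2). \tag{15}
$$

By (6), we have $\varphi(t)-tx\le e_{GS}(x)$, with equality exactly when $-t$ is a subgradient at $x$. This proves (2) and the uniqueness of the maximizer.

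### 5.2 The limit law

We prove (3) under either assumption of Lemma 6. Write $\beta=\beta_t$, with $\beta(u)=1$ for $u<0$.

Fix $\eta>0$. Choose $r$ and $K$ so that, with probability at least $1-\eta$, the root of the Galton–Watson tree is tame and $h_r^+-h_r^-\le\eta$. Only finitely many tame balls exist, and their frequencies in $G$ converge. By (11), whp every size $X'$ with slack $\theta$ therefore satisfies

$$
\beta(\theta+\eta)-2\eta\ \le\ \frac{B(X')}N\ \le\ \beta(\theta-2\eta)+2\eta . \tag{16}
$$

Let $\Theta$ be uniform on $[0,1]$ for irrational $t$, and uniform on the points $(j+\frac12)/q$, $0\le j<q$, for $t=p/q$. By Proposition 4, the slacks in the window become distributed like $\Theta$ as $R\to\infty$.

Let $f$ be bounded, continuous and increasing. We insert (16) into (13), and let first $N$ and then $R$ tend to infinity. All limit points of $\mathbb Ef(B(X)/N)$ then lie between

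$$
\mathbb Ef\big(\beta(\Theta+\eta)-2\eta\big)\qquad\text{and}\qquad\mathbb Ef\big(\beta(\Theta-2\eta)+2\eta\big).
$$

For irrational $t$, the monotone function $\beta$ is almost surely continuous at $\Theta$. For $t=p/q$, the field $h$ is a multiple of $1/q$, so $\beta$ is constant on each interval $[j/q,(j+1)/q)$. In both cases the two bounds tend to $\mathbb Ef(\beta(U))$ as $\eta\to0$. This completes the proof of Theorem 2. ∎

### 5.3 Examples

Let $c<e/2$. For $t(x)=p/q$, the limit law is uniform on the $q$ numbers

$$
\beta_t(0)>\beta_t(1/q)>\dots>\beta_t\big((q-1)/q\big).
$$

They are distinct because the Galton–Watson tree equals each $T_k$ with positive probability. So the bound in Theorem 1(b) is sharp, and the backbone is self-averaging exactly when $t(x)$ is an integer.

**The first plateau.** For $t=1$ the variable $S$ is Poisson with mean $W$. Formula (15) gives $\varphi(1)=x_c$ as in (5), and $\beta_1(u)=1-We^{-W}=b_c$ for $0\le u<1$. Thus, on a whole interval below the threshold,

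$$
e_{GS}(x)=x_c-x,\qquad B(X)/N\to b_c\ \text{ in probability}.
$$

The value found in [1] at the threshold persists into the uncoverable phase.

**The plateau $t=3/2$.** Put $a_1=2c\,\mathbb P(Y=\frac12)$ and $a_2=2c\,\mathbb P(Y=1)$. Equation (1) becomes

$$
a_1=2c\,e^{-a_1-a_2}\big(a_2+a_1^2/2\big),\qquad a_2=2c\,e^{-a_1-a_2}(1+a_1).
$$

For $c=1$ one finds $a_1\approx0.504$ and $a_2\approx0.809$. The two equally likely values of the backbone are

$$
\mathbb P\big(S\ne\tfrac32\big)\approx0.885,\qquad \mathbb P\big(S\notin\{1,\tfrac32,2\}\big)\approx0.516,
$$

whereas $b_c\approx0.637$.

**The sample average.** Integrating (3) over $U$ gives

$$
\frac{\mathbb E B(X)}{N}\ \to\ \mathbb E\min\big(1,|t(x)-S|\big). \tag{17}
$$

The fields $h_r^\pm$ are continuous in $t$, and the convergence in Lemma 6 is uniform. Hence the right-hand side of (17) is continuous on $(0,x_c)$. The averaged backbone thus converges to a continuous curve, even where individual samples do not concentrate around it.

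## 6 Conclusions and outlook

We have studied optimal partial covers of fixed cardinality in the uncoverable phase. Their energy has a deterministic limit for every $c$. Their backbone has none whenever the marginal value of a cover mark is not an integer. It is controlled by a slack of order one, which rotates as the cardinality increases and is uniformly distributed from sample to sample. The function $\beta_t$ plays a role similar to that of the hull function of an incommensurate ground state [11]. For $c<e/2$, and for small $x$ at any $c$, it is given by the replica symmetric field distribution.

For $c\ge e/2$ and general $x$ we have proved only the bound on the atoms. We do not know whether the law of the backbone converges there, nor whether it is deterministic on the integer plateaus. It would also be interesting to study random regular graphs. They have no small tree components, so the reservoir used here is absent.

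## Appendix A: Existence of the ground state energy

Let $\Gamma_N$ be the multigraph with a Poisson$(cN)$ number of edges, each with two independent uniform endpoints. It can be coupled with $G_{N,cN}$ so that they differ in $O(\sqrt N)$ edges on average. One edge changes $E(X)$ by at most $1$, and the same is true for $\Phi$. Hence both quantities are concentrated on the scale $\sqrt N$. It suffices to study the mean $a(N,X)$ of $E(X)$ in $\Gamma_N$.

Split the vertices into sets $V_1,V_2$ of sizes $N_1,N_2$. Let $E^*$ be the minimum of $H$ over the configurations with $X_1$ vertices in $V_1$ and $X_2$ vertices in $V_2$. Let $Z$ be the set of vertices which are uncovered in all minimizers. A new edge raises $E^*$ by $1$ if both endpoints lie in $Z$, and leaves it unchanged otherwise.

For $0\le s\le1$, place a Poisson$((1-s)cN)$ number of edges on all vertices, and a Poisson$(scN_i)$ number inside each $V_i$. By the convexity of the square,

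$$
\frac{d}{ds}\mathbb E E^*=cN\,\mathbb E\left[\sum_{i=1}^2\frac{N_i}{N}\Big(\frac{|Z\cap V_i|}{N_i}\Big)^2-\Big(\frac{|Z|}{N}\Big)^2\right]\ge0 .
$$

Comparing $s=0$ with $s=1$ gives

$$
a(N_1+N_2,X_1+X_2)\le a(N_1,X_1)+a(N_2,X_2). \tag{18}
$$

For rational $x$, Fekete's lemma shows that $a(N,xN)/N$ converges along the $N$ with $xN$ an integer. The limit is bounded and non-increasing in $x$, and it is convex by (18). It therefore extends to a continuous convex function $e_{GS}$ on $(0,1)$.

By (18) we also have $a(N+j,X)\le a(N,X)+cj$. Together with the monotonicity in $X$, this allows us to enclose any sequence with $X/N\to x$ between sequences with rational ratios on either side of $x$. Lemma 1 follows.

## Appendix B: Contraction of the field recursion

We prove Lemma 6. Write $d=2c$ and $Y_r^\pm=[h_r^\pm]_0^1$. Then

$$
\mathbb E(h_{r+1}^+-h_{r+1}^-)=d\,\mathbb E(Y_r^+-Y_r^-).
$$

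**Large $t$.** A vertex with at most $t-1$ children has $Y=1$ for every boundary condition. Hence $p_r=\mathbb P(Y_r^+\ne Y_r^-)$ satisfies

$$
p_{r+1}\le\mathbb E\big[D\,1_{\{D>t-1\}}\big]\,p_r=d\,\mathbb P(D>t-2)\,p_r .
$$

This proves the second assertion.

**The case $d<e$.** Now $W<1$, $W<d$ and $de^{-W}=W$. We measure distances after a change of variables, as in the potential method for spin systems [12].

Describe the law of $Y$ by the function $F(y)=d\,\mathbb P(Y>y)$ on $[0,1)$. Let $\Pi$ be a Poisson process of unit intensity on $(0,\infty)$, and put

$$
S_F=\int_0^1\Pi\big((0,F(y)]\big)\,dy .
$$

The process has a Poisson$(d)$ number of points in $(0,d]$, and each contributes an independent copy of $Y$. So $S_F$ has the law of $S$, and one step of the recursion is

$$
(\mathcal TF)(y)=d\,\mathbb P(S_F<t-y).
$$

This formula makes sense for all bounded measurable $F\ge0$, and $\mathcal T$ reverses order. If $F\le d$, then $de^{-d}\le\mathcal TF\le d$, since $t-y>0$.

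Let $\psi:(0,\infty)\to\mathbb R$ satisfy $\psi'(u)=1/\min(u,W)$, and define $\Delta(F,\tilde F)=\sup_y|\psi(F(y))-\psi(\tilde F(y))|$. We claim that, for functions with values in $(0,d]$,

$$
\Delta(\mathcal TF,\mathcal T\tilde F)\le W\,\Delta(F,\tilde F). \tag{19}
$$

Put $\rho_s(u)=\psi^{-1}(\psi(u)+s)$ for $s\ge0$. Fix $y$, and let $f(s)=\mathcal T(\rho_s\circ F)(y)$. Mapping the points of $\Pi$ by $\rho_s^{-1}$ shows that $f(s)=d\,\mathbb P_s(\mathcal A)$. Here $\mathcal A$ is the fixed event $\{S_F<t-y\}$, and $\mathbb P_s$ is the law of the Poisson process on $(0,d]$ with intensity

$$
\rho_s'(u)=\frac{\min(\rho_s(u),W)}{\min(u,W)}=\exp\int_0^s1_{\{\rho_\sigma(u)<W\}}\,d\sigma .
$$

The total intensity is $\rho_s(d)=d+Ws$. The density of $\mathbb P_s$ with respect to $\mathbb P_0$ is therefore $e^{-Ws}\prod_{u\in\Pi\cap(0,d]}\rho_s'(u)$. Differentiating it gives

$$
f'(s)=d\,\mathbb E_s\big[1_{\mathcal A}\,(n_s-W)\big],
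$$

where $n_s$ is the number of points with $\rho_s(u)<W$. Under $\mathbb P_s$ this number is Poisson with mean $W$.

Since $W<1$, the factor $n_s-W$ is negative only for $n_s=0$. Hence

$$
f'(s)\ \ge\ -dW\min\big(\mathbb P_s(\mathcal A),e^{-W}\big)\ =\ -W\min(f(s),W).
$$

This means $\psi(f(s))\ge\psi(f(0))-Ws$. For $s=\Delta(F,\tilde F)$ we have $\tilde F\le\rho_s\circ F$, and so $\mathcal T\tilde F(y)\ge f(s)$. Exchanging $F$ and $\tilde F$ proves (19).

The two constant boundary conditions correspond to $F=0$ and $F=d$. After one step, their distance is at most $\psi(d)-\psi(de^{-d})$. Since $\psi'\ge1/W$, we obtain

$$
d\,\mathbb E(Y_r^+-Y_r^-)=\int_0^1\big|\mathcal T^r0-\mathcal T^rd\big|\,dy\le\big(\psi(d)-\psi(de^{-d})\big)\,W^{r}.
$$

The bound does not depend on $t$, which proves the first assertion.

## Appendix C: Calculation of $\varphi(t)$

We compare systems of sizes $N$ and $N+1$, following the scheme of Aizenman, Sims and Starr [13]. We use the multigraphs of Appendix A, which have the same local limit as $G_{N,cN}$. We also use an elementary fact: if the difference of two functions of the boundary state always lies in some interval, then so does the difference of their minima.

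Delete one vertex $v$ from $\Gamma_{N+1}$, and call the result $\Gamma'$. This lowers $\Phi$ by an amount in $[0,t]$. Suppose that the ball of radius $r$ around $v$ is a tree. For each state outside its interior, the conditional minimum of $L$ drops by $\min(t,\sum_iY_i)$, where the sum runs over the neighbours of $v$. Letting first $N$ and then $r$ tend to infinity, Lemma 6 gives

$$
\mathbb E\Phi(\Gamma_{N+1})-\mathbb E\Phi(\Gamma')\to\mathbb E\min(t,S).
$$

The multigraph $\Gamma'$ has a Poisson$(cN^2/(N+1))$ number of edges. Adding a Poisson$(cN/(N+1))$ number of uniform edges turns it into $\Gamma_N$.

Each new edge raises $\Phi$ by an amount in $[0,1]$. Whp the balls around its endpoints are disjoint trees, and they are asymptotically independent. For each state outside their interiors, the conditional minimum rises by $\min(Y_1,Y_2)$, where $Y_1,Y_2$ are the values at the two endpoints. This is the cheapest of covering one endpoint, covering the other, and leaving the edge uncovered. Hence

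$$
\mathbb E\Phi(\Gamma_N)-\mathbb E\Phi(\Gamma')\to c\,\mathbb E\min(Y_1,Y_2).
$$

So $\mathbb E\Phi(\Gamma_{N+1})-\mathbb E\Phi(\Gamma_N)$ converges to the right-hand side of (15). Averaging over $N$ and using (6) proves that formula.
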